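# Learning the Maximum Tolerated Dose without Persistent Sampling: Posterior Contraction for Monotone Bayesian Trees under EWOC

Claude

*Autonomous unpublished manuscript*

## Abstract

A phase I cancer trial must learn the maximum tolerated dose (MTD) from doses that it selects itself. Lee (2026) proved that the MTD posterior of a Bayesian tree model is consistent when the true curve is constant on fixed dose cells, its risks keep a strict margin from the target, and every cell receives a positive fraction of the patients. We remove these three assumptions for monotone Bayesian additive regression trees. Doses are chosen by escalation with overdose control (EWOC) with an upward cap, and each proposal is rounded at random to one of two adjacent grid doses. With fixed cells, the posterior probability of a wrong MTD then decays exponentially. With continuously distributed tree cuts, the posterior is almost surely consistent for every bounded nondecreasing curve without a plateau at the target. If risk departs from the target at least as fast as a multiple of the distance to the MTD raised to a power $\zeta\ge1/2$, the posterior contracts at rate $(\log^{12}n/n)^{1/(2\zeta)}$ after $n$ patients. This is the minimax rate up to logarithms, and $\zeta$ need not be known. We also show that fixed-cell consistency fails for some curve if de-escalation is forbidden or if every assigned dose must satisfy the posterior feasibility bound.

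## 1 Introduction

The MTD of a phase I cancer trial is the largest dose whose probability of a dose-limiting toxicity (DLT) does not exceed a prespecified target. EWOC treats each new cohort at a low quantile of the current MTD posterior (Babb et al., 1998). The posterior therefore decides which data are collected, and a consistency theorem for the trial must account for this feedback.

Lee (2026) combined EWOC with two forms of Bayesian additive regression trees for continuous toxicity outcomes: an isotonic projection (iBART) and a monotone prior (mBART). Theorem 3 of that paper establishes almost sure consistency of the MTD posterior. Besides prior support, it makes three assumptions.

1. The true curve is a step function on known cells.
2. No cell has risk equal to the target.
3. Every cell, however toxic, is assigned to a positive fraction of the patients.

As Lee notes, the trial algorithm does not supply the third assumption. The first excludes all seven curves in that paper's simulations.

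In this paper, we prove consistency and contraction rates when EWOC generates the doses. We keep the Gaussian likelihood with unknown variance, the ordinary posterior, the cohorts, the upward cap, and a constant feasibility level $\alpha$. We allow de-escalation, which is an option in Lee's protocol. We also replace the inward adjustment of the quantile by randomized rounding on prespecified dose grids.

For fixed cells, Theorem 1 extends Lee's theorem to a quantitative bound under any allocation, and Theorem 2 removes the sampling assumption. Proposition 3 explains why the protocol has to change. Theorem 4, the main result, removes the fixed cells and the margin as well.

**Novelty.** Appendix A reviews related methods. Near-minimax rates for locating a threshold are known for purpose-built search algorithms. Randomized rounding and staggered grids also come from that literature (Burnashev and Zigangirov, 1974; Castro and Nowak, 2008). Our contribution is to show that the ordinary posterior of a monotone tree model attains these rates while it drives EWOC. We know of no earlier contraction rate for a nonparametric MTD posterior under EWOC. The proof bounds the dosing error by the Bayesian cost of fitting the curve, and then bounds that cost by the dosing error.

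## 2 Bayesian dose finding

### 2.1 Problem setup

Let $\mathcal X=(x_{\min},x_{\max})$ have finite length $L$. Cohort $t$ contains $c\ge1$ patients, who receive dose $X_t$. The history after $t$ cohorts is $\mathcal F_t$. An *allocation* draws $X_t$ from a distribution determined by $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$ and $X_t$, the responses are independent $\mathcal N(f(X_t),\sigma^2)$ variables. As in Lee's theorem, enrollment continues indefinitely.

Write $\vartheta=(f,\sigma)$. A response of at least $\eta$ is a DLT, so the risk at dose $x$ is $p_\vartheta(x)=\Phi\{(f(x)-\eta)/\sigma\}$.

**Definition 1** (Maximum tolerated dose; Lee, 2026). Fix $\theta\in(0,1)$. A dose $x$ is *acceptable* under $\vartheta$ if $p_\vartheta(x)\le\theta$. For nondecreasing $f$, the MTD is
$$\xi(\vartheta)=\sup\bigl(\{x_{\min}\}\cup\{x\in\mathcal X:p_\vartheta(x)\le\theta\}\bigr).$$

The truth $\vartheta_0=(f_0,\sigma_0)$ has a bounded nondecreasing mean and $\sigma_0>0$. Its law, risk, and MTD are $P_0$, $p_0$, and $\xi_0$. The separation of the true risk from the target is
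$$\omega(\varepsilon)=\inf\{|p_0(x)-\theta|:x\in\mathcal X,\ |x-\xi_0|\ge\varepsilon\},\qquad \inf\varnothing=1 .$$
If $p_0$ is not identically $\theta$ on any interval of positive length, then $\omega(\varepsilon)>0$ for all $\varepsilon>0$. We then say that there is *no plateau at the target*.

Let $\Lambda_t(\vartheta)$ be the likelihood ratio of $\vartheta$ to $\vartheta_0$ after $t$ cohorts. It involves only the Gaussian response densities. For a prior $\Pi$, put
$$Z_t=\int\Lambda_t\,d\Pi,\qquad d\Pi_t=\frac{\Lambda_t\,d\Pi}{Z_t},\qquad \ell_t=1+\log t,\qquad \beta_t=\ell_t+\max_{0\le s\le t}\log\frac1{Z_s}.$$
Since $Z_0=1$, we have $\beta_t\ge\ell_t$.

"Eventually" means $P_0$-almost surely for all sufficiently large $t$. We write $a_t\lesssim b_t$ if eventually $a_t\le Cb_t$. Constants $C$ are nonrandom and may depend on the truth, prior, and protocol.

### 2.2 Monotone Bayesian trees: fixed cells and free cuts

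**Fixed cells.** This is the model of Lee's theorem. Both $f$ and $f_0$ are constant on each of $J$ fixed intervals $B_1,\ldots,B_J$ of positive length that partition $\mathcal X$. The prior on the cell means and $\sigma$ is any probability distribution charging every neighborhood of $\vartheta_0$. The margin $w_0=\min_x|p_0(x)-\theta|$ is positive.

For mBART, the prior is carried by nondecreasing means. For iBART, it is unconstrained, and $\xi$ is computed after projecting the means onto the nondecreasing cone with cell-length weights.

**Free cuts.** The mean is a fixed offset $b_0$ plus a fixed number $m\ge1$ of independent monotone trees. Each finite tree $\mathcal T$, with leaf values $\mu_1,\ldots,\mu_K$ from left to right, has the constrained-product prior (Chipman et al., 2022; Lee, 2026) proportional to
$$\rho(d\mathcal T)\,\mathbf 1\{\mu_1\le\cdots\le\mu_K\}\prod_{j=1}^K\mathcal N(d\mu_j;0,\tau^2). \tag{1}$$
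Under $\rho$, a node at depth $d$ splits with probability $a(1+d)^{-b}$, where $0<a<1$ and $b\ge0$. Its cut is uniform on the node's interval, instead of on a finite candidate list. Independently, $\sigma$ has a positive continuous density on $(0,\infty)$. No hyperparameter depends on the sample size, and nothing further is assumed about $f_0$.

### 2.3 EWOC allocation with randomized rounding

Fix a feasibility level $\alpha\in(0,1)$ and an upward cap $\Delta>0$. Put $\alpha_*=\min(\alpha,1-\alpha)$. Define the midpoint grids
$$G_k=\{x_{\min}+(j-\tfrac12)\delta_k:1\le j\le2^k\},\qquad \delta_k=L2^{-k},$$
and choose an integer $k_*\ge1$ with $\delta_{k_*}\le\Delta/5$.

A *schedule* is a prespecified integer sequence with $k_*\le k_t\le k_*+\log_2t$. Cohort $t$ uses the grid $G_{k_t}$, whose spacing is $h_t=\delta_{k_t}$. For a monotone prior, the posterior overdose probability
$$r_t(x)=\Pi_{t-1}\{p_\vartheta(x)>\theta\}$$
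is nondecreasing in $x$.

**Algorithm 1.** Start at any $X_1\in G_{k_1}$. For $t\ge2$, let $\mathcal A_t=\{x\in G_{k_t}:x\le X_{t-1}+\Delta\}$.

1. If $r_t>\alpha$ throughout $\mathcal A_t$, assign $\min\mathcal A_t$.
2. If $r_t\le\alpha$ throughout $\mathcal A_t$, assign $\max\mathcal A_t$.
3. Otherwise, adjacent doses $x^-<x^+$ in $\mathcal A_t$ satisfy $r_t(x^-)\le\alpha<r_t(x^+)$. Assign $x^+$ with probability $\{\alpha-r_t(x^-)\}/\{r_t(x^+)-r_t(x^-)\}$, and assign $x^-$ otherwise.

In case 3, the two doses bracket an $\alpha$-quantile of the MTD posterior, and
$$\mathbb E_0\{r_t(X_t)\mid\mathcal F_{t-1}\}=\alpha. \tag{2}$$
Thus the feasibility bound holds on average over the rounding, except when even the lowest grid dose is infeasible.

## 3 MTD posterior consistency under adaptive allocation

Appendices B–E prove the results of this section.

### 3.1 Fixed cells

For mBART, let $N_t^*$ be the smallest number of cohorts assigned, up to time $t$, to a cell adjacent to $\xi_0$. There are at most two such cells. For iBART, take the minimum over all cells.

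**Theorem 1** (Any allocation). *In the fixed-cell model, eventually*
$$\Pi_t(\xi\ne\xi_0)\le\exp(C\beta_t-w^2N_t^*/2),$$
*where $w=w_0$ for mBART and $w$ is a positive constant for iBART. Moreover, $\beta_t=o(t)$ almost surely. If the prior mass of the radius-$r$ ball at $\vartheta_0$ is at least a fixed power of $r$ for small $r$, then $\beta_t\lesssim\ell_t$.*

Lee's theorem follows by taking $c=1$ and $\liminf N_t^*/t>0$. For mBART, only the cells next to the MTD have to be sampled. Under the polynomial prior-mass condition, $N_t^*/\log t\to\infty$ is enough for either procedure. The next result makes no assumption about the sampling frequencies.

**Theorem 2** (Consistency under EWOC). *Use fixed-cell mBART and Algorithm 1 with a constant schedule whose grid meets every cell. Almost surely,*
$$\limsup_{t\to\infty}\frac1t\log\Pi_t(\xi\ne\xi_0)\le-\frac{\alpha_*w_0^2}{2}.$$
*If $\xi_0\in\mathcal X$, the proportions of cohorts at the highest acceptable grid dose and at the next grid dose converge almost surely to $1-\alpha$ and $\alpha$.*

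The posterior level $\alpha$ therefore becomes the actual long-run overdose frequency. All other doses receive a vanishing fraction of the patients.

**Proposition 3** (Two obstructions). *Consider fixed cells with $J\ge2$ and any prior. Suppose that an allocation either never decreases the dose, or satisfies $r_t(X_t)\le\alpha$ whenever $t\ge2$ and $X_t\notin B_1$. For iBART, compute $r_t$ from the projected curve. Then, for some nondecreasing step curve with positive margin, the MTD posterior is inconsistent with positive probability.*

The first condition covers the Only Escalation option of Lee (2026). The second covers the inward-adjusted quantile when that option is off. The argument adapts that of Azriel et al. (2011).

### 3.2 Arbitrary monotone curves

Let $n_t(k)=\#\{s\le t:k_s=k\}$. To measure dosing error, extend $p_0$ by $0$ on $(-\infty,x_{\min}]$ and by $1$ on $[x_{\max},\infty)$. Put
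$$d_t=\operatorname{dist}\bigl(\theta,[p_0(X_t-h_t),\,p_0(X_t+h_t)]\bigr),\qquad R_t=\sum_{s\le t}d_s^2 .$$
Thus $d_t$ is the error in true risk that remains after allowing one grid step.

**Theorem 4** (Posterior contraction under EWOC). *Use the free-cut prior and Algorithm 1 with any schedule. For every bounded nondecreasing $f_0$ and every $\sigma_0>0$, there is a constant $C_0$ with the following property. Let $\varepsilon_t$ be the smallest $\delta_k$, $k\ge k_*$, for which*
$$\min\{n_t(k),n_t(k+1)\}\;\omega(\delta_k/8)^2\ge C_0\ell_t^{11}, \tag{3}$$
*with $\varepsilon_t=L$ if there is none. Then:*

*(a) eventually, $\Pi_t(|\xi-\xi_0|>\varepsilon_t)\le\exp(-\ell_t^{10})$;*

*(b) $R_t\lesssim\ell_t^{11}$;*

*(c) if $\varepsilon_t\to0$, then eventually $|X_{t+1}-\xi_0|\le\varepsilon_t+h_{t+1}$.*

The proof rests on two inequalities:
$$R_t\lesssim\beta_t^2\ell_t,\qquad \beta_t\lesssim R_t^{1/3}\ell_t^{4/3}+\ell_t^3 .$$
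The first holds because a badly placed EWOC dose contradicts a fixed fraction of the posterior. The second holds because a tree with few leaves fits the true curve well at well-placed doses. Together they make both quantities polylogarithmic. Randomized rounding then supplies observations on both sides of the MTD.

Two schedules give explicit rates.

- The *cyclic schedule* takes $k_t=k_*+(t\bmod(j+1))$ for $2^j\le t<2^{j+1}$.
- The *refining schedule* takes $k_t=\max\{k_*,\lfloor\log_2(\sqrt t/\ell_t^6)\rfloor\}$.

Say that the curve has *crossing exponent* $\zeta$ if $|p_0(x)-\theta|\ge c_0|x-\xi_0|^\zeta$ for some $c_0>0$ and all $x\in\mathcal X$ near $\xi_0$.

**Corollary 5.** *In the setting of Theorem 4, the following hold.*

*(i) Under the cyclic schedule, the MTD posterior is almost surely consistent for every curve with no plateau at the target.*

*(ii) Under the same schedule, crossing exponent $\zeta\ge1/2$ gives $\varepsilon_t\lesssim(\ell_t^{12}/t)^{1/(2\zeta)}$.*

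*(iii) Under the refining schedule, crossing exponent $1$ gives*
$$\varepsilon_t\lesssim\frac{\ell_t^6}{\sqrt t},\qquad |X_t-\xi_0|\lesssim\frac{\ell_t^6}{\sqrt t},\qquad \sum_{s\le t}(X_s-\xi_0)^2\lesssim\ell_t^{13}.$$

All seven simulation curves of Lee (2026) have crossing exponent 1. Part (iii) also covers the estimator used there, the last administered dose.

**The power of $t$ is optimal.** This follows from a standard two-point argument, as in Castro and Nowak (2008). Let $v_0=\eta+\sigma_0\Phi^{-1}(\theta)$ and fix $x_0\in\mathcal X$. For $z\in\{x_0,x_0+\varepsilon\}$, define
$$f_z(x)=\begin{cases}v_0-(x_0+\varepsilon-x)^\zeta,&x\le z,\\ v_0+(x-x_0)^\zeta,&x>z.\end{cases}$$
The curve $f_z$ has MTD $z$ and crossing exponent $\zeta$, with constants uniform in small $\varepsilon$. The two curves differ by at most $2\varepsilon^\zeta$. Under any allocation, their Kullback–Leibler divergence after $t$ cohorts is at most $2ct\varepsilon^{2\zeta}/\sigma_0^2$. This is bounded when $\varepsilon=t^{-1/(2\zeta)}$. Under one of the two curves, any estimator then errs by at least $\varepsilon/2$ with probability bounded away from zero.

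## 4 Discussion

Monotone Bayesian trees can learn the MTD without persistent sampling of toxic doses. Randomizing between the two doses adjacent to the EWOC quantile provides enough information, even for an unknown nonsmooth curve.

The results are asymptotic. The logarithmic powers are large and have not been optimized, so they do not describe a trial of 45 patients. They concern the exact posterior with the DLT-count stopping rule switched off, and Theorem 4 uses continuous leaf values. The EWOC theorems cover mBART only. We leave open whether the free-cut posterior is consistent when the unrounded quantile is administered.

## References

Azriel, D., Mandel, M., and Rinott, Y. (2011). The treatment versus experimentation dilemma in dose finding studies. *Journal of Statistical Planning and Inference* 141.

Babb, J., Rogatko, A., and Zacks, S. (1998). Cancer phase I clinical trials: efficient dose escalation with overdose control. *Statistics in Medicine* 17, 1103–1120.

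Bhattacharya, A., Pati, D., and Yang, Y. (2019). Bayesian fractional posteriors. *Annals of Statistics* 47. arXiv:1611.01125.

Burnashev, M. V., and Zigangirov, K. Sh. (1974). An interval estimation problem for controlled observations. *Problems of Information Transmission* 10.

Castro, R. M., and Nowak, R. D. (2008). Minimax bounds for active learning. *IEEE Transactions on Information Theory* 54.

Chakraborty, M., and Ghosal, S. (2021). Convergence rates for Bayesian estimation and testing in monotone regression. *Electronic Journal of Statistics* 15. arXiv:2008.01244.

Chipman, H. A., George, E. I., McCulloch, R. E., and Shively, T. S. (2022). mBART: multidimensional monotone BART. *Bayesian Analysis* 17.

Clertant, M., and O'Quigley, J. (2017). Semiparametric dose finding methods. *Journal of the Royal Statistical Society B* 79.

Frazier, P. I., Henderson, S. G., and Waeber, R. (2019). Probabilistic bisection converges almost as quickly as stochastic approximation. *Mathematics of Operations Research* 44. arXiv:1612.03964.

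Lee, S. Y. (2026). Learning the maximum tolerated dose for continuous toxicity via monotone Bayesian trees. arXiv:2609.30190.

Oron, A. P., Azriel, D., and Hoff, P. D. (2009). Convergence of nonparametric long-memory phase I designs. arXiv:0908.2616.

Ramdas, A., and Singh, A. (2013). Algorithmic connections between active learning and stochastic convex optimization. *Algorithmic Learning Theory*. arXiv:1505.04214.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 4.

Tighiouart, M., and Rogatko, A. (2010). Dose finding with escalation with overdose control (EWOC) in cancer clinical trials. *Statistical Science* 25, 217–226.

Walker, S., and Hjort, N. L. (2001). On Bayesian consistency. *Journal of the Royal Statistical Society B* 63.

Yoo, W. W., and Ghosal, S. (2019). Bayesian mode and maximum estimation and accelerated rates of contraction. *Bernoulli* 25. arXiv:1608.03913.

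Zacks, S., Rogatko, A., and Babb, J. (1998). Optimal Bayesian-feasible dose escalation for cancer phase I trials. *Statistics & Probability Letters* 38.

## A Related methods

### A.1 Convergence of dose-finding designs

**Parametric models.** Zacks et al. (1998) proved that EWOC doses converge in probability in a correctly specified one-parameter model; see also Tighiouart and Rogatko (2010, Theorem 2.1).

**Nonparametric models.** Oron et al. (2009) and Clertant and O'Quigley (2017) studied convergence on finite dose sets. Azriel et al. (2011) showed that a design which settles on a single dose cannot estimate the MTD consistently in general. They also constructed consistent randomized designs. Theorem 2 gives a counterpart for the MTD posterior under EWOC, and Theorem 4 treats a continuum of doses.

### A.2 Sequential threshold search

Burnashev and Zigangirov (1974) randomized between the grid points next to a posterior median in a model with known noise. Castro and Nowak (2008) extended their method to noise that degenerates at the threshold, using staggered grids, and established minimax bounds. Ramdas and Singh (2013) adapted to the unknown exponent with an epoch-based search. Frazier et al. (2019) obtained rate $n^{-1/2+\epsilon}$ for probabilistic bisection combined with sequential tests; their belief distribution is not a true posterior.

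### A.3 Posterior contraction

Chakraborty and Ghosal (2021) treated monotone regression with nonadaptive designs. Yoo and Ghosal (2019) accelerated posterior contraction for a mode by two-stage sampling.

Like Lee (2026), we use the numerator–denominator method of Schwartz (1965). We also use fractional powers of the likelihood (Walker and Hjort, 2001; Bhattacharya et al., 2019). Here they serve only as a proof device, and the trial uses the ordinary posterior.

## B Likelihood bounds under adaptive allocation

Appendices B and C allow any allocation, subject to $X_t\in G_{k_t}$ in the free-cut model. In that model, let $\Gamma_t$ be the union of the grids $G_k$ with $k_*\le k\le k_*+\log_2t$. It contains $X_1,\ldots,X_t$, has $O(t)$ points, and has gaps at least $1/(Ct)$. In the fixed-cell model, we replace each dose by a fixed point of its cell and let $\Gamma_t$ consist of these points. This changes neither likelihoods nor risks.

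Index the first $n=ct$ patients by $i$, with doses $x_i$, responses $Y_i$, and residuals $z_i=Y_i-f_0(x_i)$. The residuals are independent $\mathcal N(0,\sigma_0^2)$ variables. In particular, $\max_{i\le n}|Y_i|\le t$ eventually. Let $K(f)$ be the number of intervals on which a step function $f$ is constant, and put
$$D_t(\vartheta)=\sum_{s\le t}\{p_\vartheta(X_s)-p_0(X_s)\}^2 .$$

**Lemma 6.** *The likelihood ratio $\lambda$ of one cohort at dose $x$ satisfies*
$$\mathbb E_0\lambda^{1-\kappa}\le1-\kappa\{p_\vartheta(x)-p_0(x)\}^2\qquad(0<\kappa\le1/2).$$

*Proof.* The weighted arithmetic–geometric mean inequality gives $\lambda^{1-\kappa}\le(1-2\kappa)\lambda+2\kappa\sqrt\lambda$. The right side has expectation $1-\kappa H^2$, where $H^2=\mathbb E_0(\sqrt\lambda-1)^2$. The Hellinger distance $H$ dominates total variation distance, which dominates $|p_\vartheta(x)-p_0(x)|$. ∎

**Lemma 7** (Maximal likelihood ratio). *There is $C_1\ge2$ such that eventually*
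$$\log\Lambda_t(f,\sigma)\le C_1K(f)\ell_t$$
*for all $\sigma>0$ and all step functions with $K(f)\le t/(C_1\ell_t)$.*

*Proof.* For a closed interval $I$ with endpoints in $\Gamma_t$ and a real number $v$, put
$$S(I,v)=\sum_{i\le n:\,x_i\in I}\{z_i^2-(Y_i-v)^2\}.$$
The variable $\exp\{S(I,v)/(2\sigma_0^2)\}$ is a likelihood ratio and has mean one. There are $O(t^4)$ pairs $(I,v)$ with $v\in t^{-1}\mathbb Z\cap[-t,t]$. By Markov's inequality and the Borel–Cantelli lemma, eventually $S(I,v)\le12\sigma_0^2\ell_t$ for all these pairs.

If $I$ contains observations, $S(I,\cdot)$ is a quadratic maximized at their mean, which lies in $[-t,t]$. Moving this maximizer to the lattice costs at most $n/t^2$. Hence $\sup_{I,v}S(I,v)\lesssim\ell_t$. Summing over the pieces of $f$ gives
$$\frac1{n\sigma_0^2}\sum_i\{Y_i-f(x_i)\}^2\ge V-e,\qquad V=\frac{\sum_iz_i^2}{n\sigma_0^2},\qquad e=\frac{CK(f)\ell_t}{n}.$$
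The law of the iterated logarithm gives $(V-1)^2\lesssim\ell_t/t$. Take $C_1$ large enough that $e\le1/4$. Maximizing over $\sigma$, we obtain eventually
$$\log\Lambda_t(f,\sigma)\le\frac n2\{V-1-\log(V-e)\}\le\frac n2\{(V-1)^2+2e\}\le CK(f)\ell_t .$$
Enlarging $C_1$ completes the proof. ∎

**Lemma 8** (Denominator). *In the fixed-cell model, $\beta_t$ satisfies the assertions of Theorem 1. In the free-cut model,*
$$\beta_t\lesssim R_t^{1/3}\ell_t^{4/3}+\ell_t^3. \tag{4}$$

*Proof.* **Fixed cells.** Within a small distance $r$ of $\vartheta_0$, the log likelihood ratio of patient $i$ is at least $-Cr(1+z_i^2)$. By the strong law, eventually
$$\log(1/Z_t)\le Crt-\log\Pi\{\|\vartheta-\vartheta_0\|<r\}$$
for all small $r$. Taking $r$ fixed and arbitrarily small gives $\beta_t=o(t)$. Under the polynomial condition, take $r=1/t$.

**Free cuts: exceptional doses.** Consider the levels $\theta\pm2^j/t$ for integers $j\ge0$. Only $O(\ell_t)$ of them lie in $[0,1]$. Call $x\in\Gamma_t$ *exceptional* if, for some $k_*\le k\le k_*+\log_2t$ and some level $u$,
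$$x\in G_k\qquad\text{and}\qquad p_0(x-\delta_k)\le u<p_0(x+\delta_k).$$
By monotonicity, each pair $(k,u)$ contributes at most two points. There are therefore $O(\ell_t^2)$ exceptional points, and they are nonrandom.

If $s\le t$ and $X_s$ is not exceptional, the interval defining $d_s$ lies between two consecutive levels. Consequently,
$$|p_0(X_s)-\theta|\le2d_s+1/t. \tag{5}$$

**An approximating step function.** Recall that $v_0=\eta+\sigma_0\Phi^{-1}(\theta)$. For an integer $1\le\nu\le t$, form a finite set containing

- the numbers $v_0$ and $v_0\pm t^{-1}(1+1/\nu)^j$, for $j\ge0$ up to the first index at which the offset reaches $\sup|f_0-v_0|$;
- the values of $f_0$ at the exceptional points.

Let $g(x)$ be the largest member of this set not exceeding $f_0(x)$. Then $g$ is nonrandom, nondecreasing, and bounded uniformly in $t$ and $\nu$. It takes $O(\nu\ell_t+\ell_t^2)$ values. It equals $f_0$ at exceptional points, and everywhere
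$$|g-f_0|\le|f_0-v_0|/\nu+1/t.$$
Since $f_0$ is bounded, $|f_0-v_0|\le C|p_0-\theta|$ on $\mathcal X$. By (5), the errors $e_i=g(x_i)-f_0(x_i)$ satisfy $\sum_ie_i^2\le C(R_t/\nu^2+1)$.

The variable $\exp\{-\sum_i(z_ie_i+e_i^2/2)/\sigma_0^2\}$ has mean one. By Markov's inequality and Borel–Cantelli, it is eventually at most $t^3$ for every $\nu\le t$. Thus
$$\log\Lambda_t(g,\sigma_0)=\sum_i\frac{z_ie_i-e_i^2/2}{\sigma_0^2}\ge-\sum_i\frac{e_i^2}{\sigma_0^2}-3\ell_t\ge-C\Bigl(\frac{R_t}{\nu^2}+\ell_t\Bigr). \tag{6}$$
Let $U$ be the set of parameters with $\max_{\Gamma_t}|f-g|\le t^{-3}$ and $|\sigma-\sigma_0|\le t^{-3}$. When $\max_i|Y_i|\le t$, the relevant derivatives of each log density are $O(t^2)$. Hence $\log\Lambda_t$ differs from $\log\Lambda_t(g,\sigma_0)$ by $O(1)$ on $U$.

**Prior mass.** Let $g_1<\cdots<g_K$ be the values of $g$ on $\Gamma_t$, so that $K\le Ct$. Require the first tree to split off the corresponding groups of doses from left to right, with each cut in the gap between successive groups. Require its $j$th leaf value to lie in
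$$g_j-b_0+t^{-3}\Bigl[\frac{j-1}{2K},\frac j{2K}\Bigr].$$
These values are automatically ordered. Require every other tree to be a single leaf of absolute value at most $t^{-3}/(2m)$, and require $|\sigma-\sigma_0|\le t^{-3}$. All such parameters belong to $U$.

Each required split has probability at least $aK^{-b}$, and each required leaf is terminal with probability at least $1-a$. Each cut falls in its gap with probability at least $1/(Ct)$. Together with the leaf intervals and the condition on $\sigma$, there are $O(K)$ factors, each at least $e^{-C\ell_t}$. Normalizing (1) can only increase their product. Hence
$$\Pi(U)\ge e^{-CK\ell_t}\ge\exp\{-C(\nu\ell_t^2+\ell_t^3)\}.$$

Combining this with (6) gives, simultaneously for all $\nu\le t$,
$$\log(1/Z_t)\lesssim R_t/\nu^2+\nu\ell_t^2+\ell_t^3 .$$
Choose $\nu=1+\lfloor(R_t/\ell_t^2)^{1/3}\rfloor$. Then $\log(1/Z_t)$ obeys the bound in (4). That bound is nondecreasing and tends to infinity, so it also holds for $\beta_t$. ∎

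**Lemma 9** (Posterior tails). *Eventually, for all $y>0$,*
$$\Pi_t(D_t\ge y)\le\begin{cases}\exp(C\beta_t-y/2)&\text{with fixed cells},\\ \exp\{2\beta_t-y/(2C_1\ell_t)\}&\text{with free cuts}.\end{cases} \tag{7}$$
*With free cuts, the nondecreasing sequence $A_t=4C_1\beta_t\ell_t$ eventually satisfies*
$$\Pi_t(\log\Lambda_t>A_t)\le t^{-2}. \tag{8}$$

*Proof.* By Lemma 6, $\int\Lambda_t^{1/2}e^{D_t/2}\,d\Pi$ is a nonnegative supermartingale. It is therefore bounded over $t$ by an almost surely finite random variable $M$. For all $A$ and $y$,
$$\Pi_t(D_t\ge y,\ \log\Lambda_t\le A)\le M\exp(\beta_t+A/2-y/2). \tag{9}$$
With fixed cells, Lemma 7 allows $A=C_1J\ell_t$ for every parameter. This proves the first case of (7).

With free cuts, $K$ independent Gaussian leaf values are ordered with probability $1/K!$. The normalizer of (1) is at least $1-a$, so a tree has $K$ leaves with probability at most $1/\{(1-a)K!\}$. Since $K(f)$ is at most the total leaf count, $\int e^{K(f)}d\Pi<\infty$. Thus $\int e^{K(f)}\Lambda_t\,d\Pi$ is a nonnegative martingale. After enlarging $M$,
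$$\Pi_t\{K(f)>u\}\le Me^{\beta_t-u}\qquad\text{for all }t,u. \tag{10}$$

Because $D_t\le t$, we may assume $y\le t$. Apply (10) with $u=y/(2C_1\ell_t)$. On $\{K(f)\le u\}$, Lemma 7 permits (9) with $A=y/2$. The sum of the two bounds is at most $2Me^{\beta_t-u}$. Eventually $2M\le e^{\beta_t}$, which proves (7).

Finally, (4) and $R_t\le t$ show that $4\beta_t\le t/(C_1\ell_t)$ eventually. By Lemma 7 and (10) with $u=4\beta_t$, the probability in (8) is at most $Me^{-3\beta_t}\le Mt^{-3}$. ∎

## C Cumulative prediction error

The posterior error at the next dose, and its cumulative version, are
$$q_t=\mathbb E_0\Bigl[\int\{p_\vartheta(X_t)-p_0(X_t)\}^2\,\Pi_{t-1}(d\vartheta)\Bigm|\mathcal F_{t-1}\Bigr],\qquad Q_t=1+\sum_{s\le t}q_s .$$
Lemma 9 controls errors at doses already administered. The next dose may be new, so $Q_t$ needs a separate argument.

**Lemma 10.** *With fixed cells, $Q_t=o(t)$ almost surely. With free cuts, $Q_t\lesssim\beta_t^2\ell_t$.*

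*Proof.* **Fixed cells.** Integrating (7) shows that $\bar D_t=\max_{s\le t}\int D_s\,d\Pi_s$ is $o(t)$. Let $V_s\in[0,1]$ be the inner integral in the definition of $q_s$. If the cell of $X_s$ has been visited $N$ times before cohort $s\le t$, then $NV_s\le\bar D_t$. For any $\epsilon>0$, at most $J(\epsilon t+1)$ cohorts have $N\le\epsilon t$. Therefore
$$\sum_{s\le t}V_s\le J(\epsilon t+1)+\bar D_t/\epsilon .$$
This sum is thus $o(t)$. So is $\sum_{s\le t}(V_s-q_s)$, by the strong law for bounded martingale differences.

**Free cuts.** For $\kappa\in\{1/2,1/4,\ldots\}$, define
$$W_t^\kappa=\int\Lambda_t^{1-\kappa}\,d\Pi,\qquad d\Pi_t^\kappa=\Lambda_t^{1-\kappa}\,d\Pi/W_t^\kappa .$$
Let $q_t^\kappa$ be $q_t$ with $\Pi_{t-1}^\kappa$ in place of $\Pi_{t-1}$ in the inner integral. The distribution of $X_t$ is unchanged. Lemma 6 gives
$$\mathbb E_0(W_t^\kappa\mid\mathcal F_{t-1})\le W_{t-1}^\kappa(1-\kappa q_t^\kappa).$$
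Hence $\sum_\kappa\kappa W_t^\kappa\exp(\kappa\sum_{s\le t}q_s^\kappa)$ is a nonnegative supermartingale starting at one. For some almost surely finite $M'$,
$$\kappa\sum_{s\le t}q_s^\kappa\le\log\frac{M'}{\kappa W_t^\kappa}\qquad\text{for all }t\text{ and }\kappa. \tag{11}$$

Fix a large $t$. Since (11) holds simultaneously, we may choose $\kappa$ from the data so that $1/(2A_t)<\kappa\le1/A_t$. Jensen's inequality gives $W_s^\kappa\le Z_s^{1-\kappa}$. For $1\le s\le t$, on the set $\{\log\Lambda_s\le A_s\}$ we then have
$$\frac{d\Pi_s^\kappa}{d\Pi_s}=\frac{Z_s\Lambda_s^{-\kappa}}{W_s^\kappa}\ge\Bigl(\frac{Z_s}{\Lambda_s}\Bigr)^{\kappa}\ge e^{-\kappa(\beta_s+A_s)}\ge e^{-2}.$$
Squared risk differences are at most one, so
$$q_{s+1}\le e^2q_{s+1}^\kappa+\Pi_s(\log\Lambda_s>A_s).$$
By (8), the last terms have an almost surely finite sum. The same bound gives
$$W_t^\kappa\ge e^{-\kappa A_t}Z_t\,\Pi_t(\log\Lambda_t\le A_t)\ge\tfrac12e^{-1-\beta_t}.$$
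Eventually $A_t\le t$, so $\log(1/\kappa)\lesssim\ell_t\le\beta_t$. The right side of (11) is therefore at most $C\beta_t$ eventually. It follows that $Q_t\lesssim A_t\beta_t\lesssim\beta_t^2\ell_t$. ∎

## D The EWOC allocation

We now use Algorithm 1 with either monotone prior. Call cohort $t$ *capped* if case 2 applies and $X_t<\max G_{k_t}$. A capped cohort satisfies
$$X_t+h_t>X_{t-1}+\Delta. \tag{12}$$
It raises the dose by more than $4\Delta/5$. Hence at most $5L/(4\Delta)$ consecutive cohorts can be capped.

**Lemma 11** (Dosing error). *For all $t$, $R_t\le CQ_t$.*

*Proof.* Write $d_t^2=o_t^2+u_t^2$, where
$$o_t=\{p_0(X_t-h_t)-\theta\}_+,\qquad u_t=\{\theta-p_0(X_t+h_t)\}_+ .$$
We claim that, for $t\ge2$,
$$(1-\alpha)o_t^2\le q_t\ \text{ always},\qquad \alpha u_t^2\le q_t\ \text{ unless cohort }t\text{ is capped}. \tag{13}$$

In case 3, draw $\vartheta$ from $\Pi_{t-1}$ independently of the rounding. By (2), the event $p_\vartheta(X_t)\le\theta$ has conditional probability $1-\alpha$. On this event, $p_0(X_t)-p_\vartheta(X_t)\ge p_0(x^-)-\theta$. Since $X_t-h_t\le x^-$, the first bound follows. The complementary event has probability $\alpha$, and on it $p_\vartheta(X_t)-p_0(X_t)\ge\theta-p_0(x^+)$. Since $X_t+h_t\ge x^+$, the second bound follows.

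In case 1, $X_t=\min G_{k_t}$, so $o_t=0$. The second bound follows from $r_t(X_t)>\alpha$. In case 2, the first bound follows from $r_t(X_t)\le\alpha$. If the cohort is not capped, then $X_t=\max G_{k_t}$ and $u_t=0$. This proves (13).

For a capped cohort, (12) gives $X_t+h_t>X_{t-1}+h_{t-1}$, so $u_t\le u_{t-1}$. Runs of capped cohorts have bounded length and $d_1\le1$. Summing (13) proves the lemma. ∎

**Lemma 12** (Sampling on both sides). *Eventually, the following holds for every $k$ and every $0<w\le\omega(\Delta/5)$ such that $|p_0-\theta|\ge w$ on $G_k$. Let $y^-$ be the highest truly acceptable dose of $G_k$, and let $y^+$ be the lowest unacceptable one. Among the $N=n_t(k)$ cohorts using this grid, let $N^\pm$ count those assigned to $y^\pm$. Whenever the respective dose exists,*
$$N^+\ge\alpha N-E,\qquad N^-\ge(1-\alpha)N-E,\qquad E=C\Bigl(\frac{Q_t}{w^2}+\sqrt{N\ell_t}\Bigr).$$

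*Proof.* For $s\ge2$ with $k_s=k$, put $\pi_s=P_0\{p_0(X_s)>\theta\mid\mathcal F_{s-1}\}$. If $\vartheta$ misclassifies a dose of $G_k$, its risk there is wrong by at least $w$. Therefore
$$\bigl|\pi_s-\mathbb E_0\{r_s(X_s)\mid\mathcal F_{s-1}\}\bigr|\le q_s/w^2 .$$
This has two consequences.

- If $y^+$ exists, then $\pi_s\ge\alpha-q_s/w^2$ in cases 1 and 3. In case 2, $\pi_s=1$ unless the cohort is capped.
- If $y^-$ exists, then $1-\pi_s\ge1-\alpha-q_s/w^2$ in cases 2 and 3. In case 1, $\pi_s=0$.

For a capped cohort, (12) implies $(X_s-h_s)-(X_{s-1}+h_{s-1})>2\Delta/5$. Hence either $X_s-h_s\ge\xi_0+\Delta/5$ or $X_{s-1}+h_{s-1}\le\xi_0-\Delta/5$. In both cases $\max(d_s,d_{s-1})\ge w$. At most $2R_t/w^2$ cohorts up to time $t$ are therefore capped.

By the Azuma–Hoeffding inequality, the number of unacceptable assignments on grid $k$ differs from the sum of their conditional probabilities by at most $\sqrt{6N\ell_t}$, except with probability at most $2t^{-3}$. Only $O(\ell_t)$ grids have been used, so this bound eventually holds for all of them.

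Finally, an assignment on $G_k$ above $y^+$ or below $y^-$ has $d_s\ge w$. There are at most $R_t/w^2$ such assignments. Summing the bounds on $\pi_s$, discarding these assignments, the capped cohorts, and the first cohort, and applying Lemma 11 proves the result. ∎

## E Proofs of the main results

**Proof of Theorem 1.** For mBART, $\xi(\vartheta)\ne\xi_0$ means that $\vartheta$ misclassifies a cell adjacent to $\xi_0$. Hence $D_t(\vartheta)\ge w_0^2N_t^*$.

For iBART, the isotonic projection $\mathcal P$ commutes with adding a constant and with positive scaling. The projected risks are therefore obtained from the unprojected cell risks by the continuous map $\Phi\circ\mathcal P\circ\Phi^{-1}$. This map fixes the true risk vector, which has positive margin. Thus there is $w>0$ such that $\xi(\vartheta)\ne\xi_0$ forces some unprojected cell risk to be wrong by at least $w$. Again $D_t(\vartheta)\ge w^2N_t^*$.

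The fixed-cell parts of Lemmas 8 and 9 do not use monotonicity of the prior. They complete the proof. ∎

**Proof of Theorem 2.** Apply Lemma 12 with $w=w_0$ and $N=t$. Lemma 10 gives $E=o(t)$. Because the grid meets every cell, each cell adjacent to $\xi_0$ contains $y^-$ or $y^+$. Hence $N_t^*\ge\alpha_*t-o(t)$, and Theorem 1 gives the exponential bound. If both doses exist, the two lower bounds and $N^-+N^+\le t$ give the limiting proportions. ∎

**Proof of Proposition 3.** Fix $\sigma_0$, and let $\vartheta_0$ have cell means $(v_0-1,v_0+1,\ldots,v_0+1)$. Obtain $\vartheta_1$ by changing the first mean to $v_0+1$. Obtain $\vartheta_2$ by instead changing the second mean to $v_0-1$. The three curves are nondecreasing, have positive margins, and have distinct MTDs. Suppose that the posterior is almost surely consistent under all three.

For $j\in\{1,2\}$, let $E_T$ be the event that $B_j$ is never visited after cohort $T$. On $E_T$, the likelihood ratio $\Lambda_t(\vartheta_j)$ is constant for $t\ge T$. Thus every event $A$ satisfies
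$$P_{\vartheta_j}(A\cap E_T)=\mathbb E_0\{\Lambda_T(\vartheta_j)\mathbf 1_{A\cap E_T}\}.$$
Take $A=\{\Pi_t(\xi=\xi_0)\to1\}$. Since $\xi$ takes finitely many values, consistency gives $P_0(A)=1$ and $P_{\vartheta_j}(A)=0$. Hence $P_0(E_T)=0$ for every $T$.

Both $B_1$ and $B_2$ are therefore visited infinitely often under $P_0$. A nondecreasing dose sequence cannot do this. On $A$ we also have $r_t\to1$ on $B_2$, so an allocation of the second kind eventually avoids $B_2$. Either case is a contradiction. ∎

**Proof of Theorem 4.** Lemmas 11, 10, and 8 give
$$R_t\lesssim Q_t\lesssim\beta_t^2\ell_t\lesssim R_t^{2/3}\ell_t^{11/3}+\ell_t^7 .$$
Solving this inequality and substituting back yields
$$R_t\lesssim\ell_t^{11},\qquad \beta_t\lesssim\ell_t^5,\qquad Q_t\lesssim\ell_t^{11}. \tag{14}$$
This proves (b).

For (a), there is nothing to prove if no $k$ satisfies (3). Otherwise, take the $k$ with $\delta_k=\varepsilon_t$, and put $w=\omega(\delta_k/8)$. Then $0<w\le\omega(\Delta/5)$.

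Any point of $G_k$ is at distance at least $\delta_k/4$ from any point of $G_{k+1}$. One of the two grids, say $G_{k'}$, therefore has all its points at distance at least $\delta_k/8$ from $\xi_0$. On this grid $|p_0-\theta|\ge w$, and $N=n_t(k')$ satisfies $Nw^2\ge C_0\ell_t^{11}$. By (14), the error in Lemma 12 obeys $E/N\le C/C_0+o(1)$. For large enough $C_0$, each existing dose $y^\pm$ of $G_{k'}$ has therefore received at least $\alpha_*N/2$ cohorts.

Suppose $\xi(\vartheta)>\xi_0+\delta_k$. The interval $(\xi_0,\xi_0+\delta_k]$ lies in $\mathcal X$ and contains a point of $G_{k'}$. Hence $y^+$ exists and is below $\xi(\vartheta)$, so
$$p_\vartheta(y^+)\le\theta\le p_0(y^+)-w.$$
If instead $\xi(\vartheta)<\xi_0-\delta_k$, the interval $[\xi_0-\delta_k,\xi_0)$ contains a point of $G_{k'}$. Hence $y^-$ exists and is above $\xi(\vartheta)$, so $p_\vartheta(y^-)>\theta\ge p_0(y^-)+w$.

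In either case, $D_t(\vartheta)\ge\alpha_*C_0\ell_t^{11}/2$. By (7) and (14),
$$\Pi_t(|\xi-\xi_0|>\varepsilon_t)\le\exp\Bigl(C\ell_t^5-\frac{\alpha_*C_0}{4C_1}\ell_t^{10}\Bigr).$$
Increasing $C_0$ if necessary proves (a).

For (c), the probability in (a) is eventually below $\alpha_*$. Then $r_{t+1}(x)>\alpha$ for $x>\xi_0+\varepsilon_t$, and $r_{t+1}(x)<\alpha$ for $x<\xi_0-\varepsilon_t$. In every case of Algorithm 1, it follows that
$$X_{t+1}\le\xi_0+\varepsilon_t+h_{t+1}.$$
Unless the cohort is capped, it also follows that $X_{t+1}\ge\xi_0-\varepsilon_t-h_{t+1}$.

If a sufficiently late cohort $t$ is not capped, these bounds give
$$X_{t+1}-X_t\le\varepsilon_t+\varepsilon_{t-1}+2\Delta/5<4\Delta/5 .$$
So cohort $t+1$ is not capped either. Runs of capped cohorts have bounded length, and therefore eventually no cohort is capped. This proves (c). ∎

**Proof of Corollary 5.** Let $2^j\le t<2^{j+1}$. Under the cyclic schedule, the cohorts in $[2^{j-1},2^j)$ use each of the grids $k_*,\ldots,k_*+j-1$ at least $\lfloor2^{j-1}/j\rfloor$ times. For large $t$, therefore,
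$$\min\{n_t(k),n_t(k+1)\}\ge\frac{t}{C\ell_t}\qquad(k_*\le k\le k_*+j-2).$$
The finest of these spacings is $O(1/t)$.

If there is no plateau at the target, every fixed $k\ge k_*$ satisfies (3) for large $t$. Hence $\varepsilon_t\to0$, which proves (i).

With crossing exponent $\zeta$, monotonicity gives $\omega(\varepsilon)\ge c_0\varepsilon^\zeta$ for small $\varepsilon$. Condition (3) then holds for a spacing of order $(\ell_t^{12}/t)^{1/(2\zeta)}$. Such a spacing is in the available range because $\zeta\ge1/2$. This proves (ii).

Under the refining schedule, $h_t$ has order $\ell_t^6/\sqrt t$. The function $\sqrt t/\ell_t^6$ is eventually increasing and regularly varying with index $1/2$. Each of the grids $k_t-2$ and $k_t-1$ has therefore been used at least $t/C$ times for large $t$. With crossing exponent 1, the left side of (3) at $k=k_t-2$ is at least $\ell_t^{12}/C$. Hence $\varepsilon_t\le4h_t$ for large $t$. Theorem 4(c) gives the bound on $|X_t-\xi_0|$, and summing its square proves (iii). ∎
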